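# Exact overfitting curves of wide fully connected deep ReLU nets: A relative entropy viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fully connected ReLU networks of width $w$ and depth $L$, with unrestricted real weights, on $n$ samples from a fixed distribution of positive intrinsic dimension. We assume that $L\to\infty$, $\log L=o(\log w)$ and $w^2L^2\log w/(2n)\to\alpha\in(0,\infty)$. We prove that the behaviour of a network on the training set and its behaviour on new data are then linked by exactly one constraint: their relative entropy is at most $\alpha$.

This gives the limiting test error of least squares. Let $H$ be the conditional entropy of the label. For bounded labels and $\alpha\le H$, the training error and the truncated test error of every empirical risk minimiser add up to twice the noise variance, and both are given by a distortion-rate function. For finitely many labels, the error of the best minimiser peaks at $\alpha=H$ and then follows an explicit, exponentially decreasing second descent. For continuous noise there is no second descent at any finite $\alpha$, but interpolation becomes essentially free once the number of weights exceeds $n$ by a fixed factor. The results concern global minimisers, not a training algorithm.

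## 1 Introduction

This paper determines how the global minimisers of the empirical risk over a large deep network generalise when the capacity of the network is proportional to the sample size.

Caron and Chrétien [2021] approached benign overfitting by asking how close the set of empirical risk minimisers comes to the target. They added narrow bumps to a Sobolev target, approximated the result by a network, and bounded the error in the Lebesgue $L^2$ norm. They named the double descent phenomenon of Belkin et al. [2019], for general deep networks, as the next goal. We compute the limit of this distance, in the norm of the data distribution, as a function of the size of the network. The computation follows from a description of all the ways in which such a network can overfit.

We begin with the model and the related work. Logarithms are natural throughout.

### 1.1 Statistical setup

#### 1.1.1 The data

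The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. The law $P$ of $(X,Y)$ on $[0,1)^d\times\mathbb R$ does not depend on $n$. We write $\mu$ for the law of $X$, assume that $\mathbb EY^2<\infty$, and set

$$f^*(x)=\mathbb E[Y\mid X=x],\qquad \varepsilon=Y-f^*(X),\qquad \sigma^2=\mathbb E\varepsilon^2>0 .$$

The test error of a function $f$ is $\sigma^2+\|f-f^*\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. The second term is the excess risk.

#### 1.1.2 Empirical risk minimisers

The empirical risk is

$$\hat R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .$$

Its infimum over a class $\mathcal F$ of networks need not be attained. We therefore fix an arbitrary positive sequence $\eta_n\to0$ and consider

$$\mathcal M_n=\Big\{f\in\mathcal F:\ \hat R_n(f)\le\inf_{\mathcal F}\hat R_n+\eta_n\Big\}.$$

This set contains all exact minimisers.

### 1.2 Generalisation of overfitted models

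Exact double descent curves are known for linear and random feature models [Hastie et al., 2022, Mei and Montanari, 2022]. For linear predictors, Muthukumar et al. [2020], Holzmüller [2021] and Ghosh and Belkin [2023] proved lower bounds that apply to every interpolating solution. In fixed dimension, interpolation with small Sobolev norm is harmful in various settings, whereas spiky interpolation can be benign [Haas et al., 2023, Karhadkar et al., 2026]. Sufficiently large ReLU networks have both good and bad global minimisers [Mücke and Steinwart, 2019].

Information-theoretic arguments are the closest to ours. Manoj and Srebro [2023] and Harel et al. [2024] proved tempered overfitting for shortest programs and for minimal threshold networks with binary weights, using pseudorandom constructions to fit the noise. Nikolaou [2026] shows that an interpolator stores the conditional entropy of its labels. Cheng and Spiegel [2026] study double descent through compression bounds.

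The capacity of real-weight ReLU networks was studied by Bartlett et al. [1998, 2019] and Vardi et al. [2022]. Yang and Yang [2026] memorise any $n$ polynomially separated points, with labels in a fixed finite set, using $w^2L^2\log w=O(n\log n)$. These works do not give the limiting test error of least squares over deep networks.

### 1.3 Intrinsic dimension and separation of the samples

We make one assumption on the inputs.

**Assumption 1** *There are $C,\nu>0$ such that every ball of radius $r$ has $\mu$-measure at most $Cr^\nu$.*

This covers bounded densities on compact submanifolds of positive dimension, as well as many fractal measures. It follows from the separation assumption of Caron and Chrétien [2021]. Indeed, suppose that for every $n$ the samples are $cn^{-1/\nu}$-separated with probability bounded away from zero. Then a ball of radius $cn^{-1/\nu}/3$ has mass $O(1/n)$, since otherwise it would contain two samples with probability close to one.

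## 2 Main results

### 2.1 A general description of overfitting

#### 2.1.1 Deep networks

Let $\varrho(z)=\max(z,0)$. The class $\mathcal F=\mathcal F(w,L)$ consists of the networks $\mathbb R^d\to\mathbb R$ with $L$ hidden layers of $w$ neurons, activation $\varrho$, an affine output, and arbitrary real weights and biases. Both $w$ and $L$ depend on $n$.

**Assumption 2** *$L\to\infty$ and $\log L=o(\log w)$.*

Logarithmic depth is allowed, and so is arbitrarily slow growth. The number of parameters is $W\sim w^2L$. We measure capacity by

$$V=\tfrac12\,w^2L^2\log w .$$

#### 2.1.2 Training and test laws

To a network $f$ we attach its training law and its test law,

$$Q_n(f)=\frac1n\sum_{i=1}^n\delta_{(X_i,Y_i,f(X_i))},\qquad T(f)=\text{law of }(X,Y,f(X)).$$

We regard them as measures on the compact space $E=[0,1]^d\times[-\infty,\infty]^2$. Pairs of probability measures on $E$ are equipped with any metric of weak convergence.

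Let $\mathcal S(\alpha)$ be the set of pairs

$$Q=P(dx,dy)\,q(dz\mid x,y),\qquad T=P(dx,dy)\,t(dz\mid x),$$

where $q$ and $t$ are probability kernels, such that

$$\mathrm{KL}(Q\,\|\,T)\le\alpha .$$

Thus the output may depend on the label in training, but only on the input at test time.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $V/n\to\alpha\in(0,\infty)$. Then the random set*

$$\{(Q_n(f),T(f)):f\in\mathcal F\}$$

*converges in probability to $\mathcal S(\alpha)$ in Hausdorff distance.*

One inclusion is a uniform generalisation bound of a classical kind. The other says that every behaviour allowed by this bound is realised by some network.

### 2.2 Application to empirical risk minimisation

#### 2.2.1 The two branches

Let $H=I(Y;Y\mid X)\in(0,\infty]$ be the conditional Shannon entropy of $Y$. It is infinite for continuous noise. The conditional distortion-rate function [Berger, 1971] is

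$$D(\alpha)=\inf\{\mathbb E(Y-Z)^2:\ I(Y;Z\mid X)\le\alpha\},$$

where $Z$ ranges over real random variables jointly distributed with $(X,Y)$.

When $Y$ takes values in a finite set $\mathcal Y$ and $\alpha\ge H$, we also define

$$G(\alpha)=\inf\Big\{\mathbb E\sum_{y\in\mathcal Y}t_y(X)\,(y-f^*(X))^2:\ \ \mathbb E\log\frac1{t_Y(X)}\le\alpha\Big\}.$$

Here the infimum is over measurable functions $t_y\ge0$ with $\sum_yt_y\le1$. Finally, $[z]_A$ denotes the truncation of $z$ to $[-A,A]$.

#### 2.2.2 Main result

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $V/n\to\alpha\in(0,\infty)$. Then $\inf_{\mathcal F}\hat R_n\to D(\alpha)$ in probability. Moreover:*

*(i) Suppose that $\alpha\le H$. For every $A>0$,*

$$\sup_{f\in\mathcal M_n}\Big|\,\|[f]_A-f^*\|_\mu-\sqrt{\sigma^2-D(\alpha)}\,\Big|\le\big(\mathbb E(|Y|-A)_+^2\big)^{1/2}+o_P(1).\tag{1}$$

*Uniformly over $f\in\mathcal M_n$, the distance between the $(x,z)$-marginals of $Q_n(f)$ and $T(f)$ tends to zero in probability.*

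*(ii) Suppose that $Y$ takes finitely many values and $\alpha>H$. With probability tending to one, $\mathcal F$ contains exact interpolants. In probability,*

$$\inf\{\|f-f^*\|_\mu^2:\ f\in\mathcal F,\ \hat R_n(f)=0\}\longrightarrow G(\alpha).$$

*We have $G(\alpha)\to\sigma^2$ as $\alpha\downarrow H$, and*

$$e^{H-\alpha}\exp(\mathbb E\log\varepsilon^2)\le G(\alpha)\le e^{H-\alpha}\sigma^2.\tag{2}$$

*If $|\varepsilon|$ is bounded away from zero, the left inequality is an equality for all large $\alpha$.*

*(iii) Suppose that $\varepsilon$ is Gaussian and independent of $X$. Then $D(\alpha)=\sigma^2e^{-2\alpha}$. Uniformly over $f\in\mathcal M_n$, the law of $f(X)-f^*(X)$ at a new input converges weakly, in probability, to $\mathcal N\big(0,\sigma^2(1-e^{-2\alpha})\big)$.*

For labels bounded by $A$, the right side of (1) is $o_P(1)$. Up to $\alpha=H$, every minimiser, truncated at $A$ for testing, then satisfies

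$$\text{training error}+\text{test error}\longrightarrow2\sigma^2 .$$

Its outputs also have the same distribution on new inputs as on the training inputs. This is a form of the distributional generalisation observed by Nakkiran and Bansal [2020]. A related factor of two appears in denoising by compression [Donoho, 2002].

For finitely many labels, the limiting excess risk of the best minimiser rises from $0$ to $\sigma^2$ as $\alpha$ increases to $H$, and then decreases to $0$. The classical first descent lies at the smaller scale $V=o(n)$. No rule for selecting among minimisers avoids the peak. Its position is set by the entropy of the labels, and it occurs while $W/n\to0$.

For example, let $Y=\pm1$ be a fair sign independent of $X$. The limiting excess risk of the best minimiser is

$$\begin{cases}r^2,\quad\text{where }\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)=\alpha,&\alpha\le\log2,\\[2pt]2e^{-\alpha},&\alpha\ge\log2.\end{cases}\tag{3}$$

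#### 2.2.3 Continuous noise

If $H=\infty$, part (i) applies at every finite $\alpha$, so there is no second descent on this scale. Good minimisers reappear on the larger scale $W\asymp n$.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $W/n\to\beta\in(0,\infty)$.*

*(i) If $\beta<1$ and $Y$ has a conditional density given $X$, then for large $n$ almost surely no network in $\mathcal F$ interpolates the sample.*

*(ii) Let $\beta>1$ and $\gamma>0$. Let $g$ be any data-dependent network of width at most $w/2$ and depth at most a deterministic $o(L)$. With probability tending to one, some $f\in\mathcal F$ satisfies*

$$\hat R_n(f)=0,\qquad\mu(f\ne g)\le n^{-\gamma},\qquad|f|\le\max\Big(\sup_{[0,1]^d}|g|,\ \max_i|Y_i|\Big).$$

For instance, when $L/\log n\to\infty$, one can take for $g$ the estimator of logarithmic depth of Kohler and Langer [2021]. Under their smoothness and noise assumptions, its nearly minimax rate then holds, in probability, for an exact interpolant with about $\beta n$ parameters.

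## 3 Proofs

In all three theorems, $w=n^{1/2-o(1)}$ and $w\le\sqrt n$ for large $n$. We always take $n$ large, and write $[r]=\{1,\dots,r\}$.

We use the following observation several times.

$(*)$ Suppose that $T_n\to T$ weakly and that all these measures have $x$-marginal $\mu$. Then the integrals of $\varphi(x)\chi(y,z)$ converge whenever $\varphi\in L^1(\mu)$ and $\chi$ is bounded and continuous $T$-almost everywhere.

To see this, approximate $\varphi$ in $L^1(\mu)$ by continuous functions.

Let $\mathcal T$ be the set of laws $P(dx,dy)t(dz\mid x)$. Among laws with marginal $P$, it is defined by the vanishing of the integrals of

$$\varphi(x)\chi(z)\big(\psi(y)-\mathbb E[\psi(Y)\mid X=x]\big)$$

for continuous $\varphi,\chi,\psi$. So $\mathcal T$ is compact by $(*)$. Since relative entropy is lower semicontinuous, $\mathcal S(\alpha)$ is compact too.

### 3.1 The constraint satisfied by every network

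We count layer by layer, as in Bartlett et al. [1998, 2019].

**Lemma 1** *Given $N\ge(L+1)(w+1)$ pairs $(x_i,z_i)$, the number of vectors $(\mathbf 1\{f(x_i)>z_i\})_{i\le N}$ with $f\in\mathcal F$ is at most*

$$\big(50N/(w+1)\big)^{w(w+1)(L+1)(L+2)/2}.$$

*For $N=O(n\log n)$, this is at most $e^{(1+o(1))V}$.*

*Proof.* A family of $s$ polynomials of degree at most $l$ in $k$ variables, with $s\ge k\ge2$, has at most $(50ls/k)^k$ sign patterns [Matoušek, 2002, Theorem 6.2.1].

Fix the signs of all pre-activations before layer $l$ at the $N$ inputs. The $Nw$ pre-activations of layer $l$ are then polynomials of degree at most $l$ in at most $k_l=lw(w+1)$ parameters. They have at most $(50N/(w+1))^{k_l}$ sign patterns. Treat the values $f(x_i)-z_i$ as layer $L+1$ and multiply over $l$. The last claim follows from $N/w\le w^{1+o(1)}$. ∎

**Proposition 1** *Under the assumptions of Theorem 1, for every continuous $g:E\to\mathbb R$,*

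$$\sup_{f\in\mathcal F}\Big(\int g\,dQ_n(f)-\log\int e^g\,dT(f)\Big)\le\alpha+o_P(1).$$

*Proof.* Fix $\delta>0$. Choose a rounding $z\mapsto z^\circ$, defined by finitely many thresholds, that changes $g$ by at most $\delta$. Put $g_f(x,y)=g(x,y,f(x)^\circ)$.

Extend the sample to $N=n\lceil\log n\rceil$ independent observations, and let $P_n,P_N$ be the two empirical measures. By Lemma 1, the functions $g_f$ have at most $e^{(\alpha+o(1))n}$ restrictions to the extended sample.

Given the unordered extended sample, the first $n$ observations are drawn without replacement. The expectation of a convex function of their sum is at most its value for sampling with replacement [Hoeffding, 1963, Theorem 4]. For each restriction, the conditional expectation of $e^{nP_ng_f}$ is therefore at most $(P_Ne^{g_f})^n$. Markov's inequality and a union bound give, with probability tending to one,

$$P_ng_f-\log P_Ne^{g_f}\le\alpha+\delta\qquad\text{for all }f .$$

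Symmetrisation and the maximal inequality for a finite class give

$$\mathbb E\sup_f|P_Ne^{g_f}-Pe^{g_f}|=O(\sqrt{n/N})\to0 .$$

Since $e^g$ is bounded below, we can replace $P_N$ by $P$. Undoing the rounding costs $2\delta$. ∎

### 3.2 Building blocks

The identity $z=\varrho(z)-\varrho(-z)$ lets us carry a bounded number of values through the layers and pad the depth. We also use three elementary constructions.

**(a) Lookups.** One layer of $r$ neurons computes any function on $r$ consecutive integers. One layer of $2r$ neurons computes any step function on the integers with $r$ jumps, because $\mathbf 1\{z\ge k\}=\varrho(z-k+1)-\varrho(z-k)$.

**(b) Gates.** For integers $z,k$ and $0\le v\le S$, we have $v\mathbf 1\{z=k\}=\varrho(v-S|z-k|)$. This takes two layers of bounded width.

**(c) Sparse functions.** Two layers of width $O(r)$ compute any function on the integers supported on at most $r^2$ points (compare Shen et al. [2019]).

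To see this, split the integers into $r$ intervals, each containing at most $r$ support points. A first layer of $O(r)$ neurons spans all functions that are affine on each interval. A value $v\ge0$ at the point $k$ is produced by

$$\varrho(v(z-k+1))-2\varrho(v(z-k))+\varrho(v(z-k-1)).$$

Let $(k,v)$ describe the $j$-th support point of the interval containing $z$, with $v=0$ if there is none. The three arguments are then affine on each interval, so three neurons handle all the $j$-th points. Negative values are treated separately in the same way.

**Keys.** Put $K=2^{\lfloor(\log_2n)/10\rfloor}$ and fix $\gamma'\ge4$. The key $\kappa(x)\in\{0,\dots,K-1\}^{c}$ lists a fixed number of leading base-$K$ digits of each coordinate of $x$. By Assumption 1, we can choose the constant $c$ so that each key has probability at most $n^{-\gamma'}$. The sample then has distinct keys with probability at least $1-n^{-2}$. We also view a key as a single integer written in base $K$.

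To compute a digit, replace each jump of $\lfloor Kx\rfloor$ by a short ramp immediately to its left, and repeat on the remainder. This takes bounded depth and width $O(K)$. As the ramps shrink, the set of inputs that meet a ramp decreases to the empty set. We choose them so that this exceptional set misses the sample and has measure at most $n^{-\gamma'}$. All computations below are exact outside it.

The next lemma is a form of tabulation hashing with derived characters; see Thorup and Zhang [2012].

**Lemma 2** *Let $c$ be fixed, $k\le\log^2n$ and $U\ge1$. There is a random map $h:\{0,\dots,K-1\}^c\to[U]$ with uniform, $k$-wise independent values. Each realisation is computed in bounded depth and width at most $n^{1/5}$.*

*Proof.* Put $p_\kappa(r)=\sum_{j=0}^{c-1}\kappa_jr^j$ and

$$h(\kappa)=1+\Big(\sum_{r=1}^{ck}g_r(p_\kappa(r))\bmod U\Big),$$

where all values of the functions $g_r$ are independent and uniform on $\{0,\dots,U-1\}$.

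Two distinct polynomials $p_\kappa$ agree at no more than $c-1$ points. Among $k$ distinct keys, each one therefore uses a random value that none of the others uses. This proves independence and uniformity.

Each $p_\kappa(r)$ lies in a range of size $K(\log n)^{O(1)}$, and reduction modulo $U$ requires at most $ck$ jumps. Apply (a). ∎

We next use nearly every weight as a memory cell. Its digits are read by the bit extraction method of Bartlett et al. [1998, 2019]. Put

$$B=\lfloor w/\log w\rfloor,\qquad u=w-3B .$$

**Lemma 3** *Let $1\le\Lambda\le L$. Depth $\Lambda+O(1)$ and width $u+2B+O(1)$ suffice to compute*

*(i) any map $[\Lambda]\times[u]^2\to[0,1)$;*

*(ii) any map $[\Lambda(\Lambda+1)/2]\times[u]^2\to\{0,\dots,B-1\}$.*

*Proof.* (i) Write the map as $(\ell,a,b)\mapsto\theta_{\ell ab}$. First compute $a^2$ and $b^2$ by (a), in successive layers. After a bounded number of preliminary layers, number the layers $k=1,\dots,\Lambda+1$. Layer $k$ contains the $u$ neurons

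$$v^k_p=\varrho\Big(\sum_{p'=1}^u\theta_{k-1,p,p'}\,v^{k-1}_{p'}+c^k_p\Big),\qquad c^k_p=\begin{cases}1-(p-b)^2,&k=\ell,\\-(p-a)^2,&k=\ell+1,\\-1,&\text{otherwise},\end{cases}$$

with the sum omitted for $k=1$.

For fixed $p$, the control term $c_p^k$ is an affine function of the six quantities $\mathbf 1\{\ell=k\}(1,b,b^2)$ and $\mathbf 1\{\ell=k-1\}(1,a,a^2)$. By (b), a bounded number of neurons in the two preceding layers supplies them.

Let $e_p$ be the standard basis vectors. Since the stored values lie in $[0,1)$, induction gives $v^\ell=e_b$, $v^{\ell+1}=\theta_{\ell ab}e_a$, and $v^k=0$ for all other $k$. Hence

$$s^k=\sum_pv^k_p-\mathbf 1\{\ell=k\}=\theta_{\ell ab}\mathbf 1\{k=\ell+1\}$$

is available as a linear function of layer $k$. One further neuron per layer accumulates these values.

(ii) Identify the first input with a pair $(\ell,r)$ of positive integers such that $\ell+r\le\Lambda+1$. Since $\Lambda^2\le u$, a lookup recovers $\ell$ and $r$. Call the map $\tau$, and use the preceding construction with

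$$\theta_{\ell ab}=\sum_{r=1}^{\Lambda+1-\ell}\tau(\ell,r,a,b)\,B^{-r}.$$

Alongside it, starting from $y^1=0$, compute for $k=2,\dots,\Lambda+1$

$$j^k=\lfloor B(y^{k-1}+s^k)\rfloor,\qquad y^k=B(y^{k-1}+s^k)-j^k .$$

The number $y^{k-1}+s^k$ is a multiple of $B^{-\Lambda}$ in $[0,1)$. By (a), each step is therefore carried out exactly by $2B+O(1)$ neurons in layer $k+1$. We have $j^{\ell+r}=\tau(\ell,r,a,b)$. The output is $\sum_kj^k\mathbf 1\{k=\ell+r\}$, computed with gates. ∎

For $\Lambda=L-O(1)$, the table in (ii) has $M=u^2\Lambda(\Lambda+1)/2$ addresses, and

$$M\log B=(1+o(1))V.\tag{4}$$

### 3.3 Realising a prescribed pair of laws

Partition $[0,1)^d$ into equal dyadic cubes and $\mathbb R$ into finitely many intervals. The products of a cube and an interval are called *classes*. A pair $(Q,T)$ with kernels $q,t$ is *simple* if, for some such partition:

- both kernels are carried by a finite set $\mathcal Z\subset\mathbb R$;
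- $q$ depends only on the class of $(x,y)$;
- $t$ depends only on the cube of $x$ and has positive rational values on $\mathcal Z$.

**Proposition 2** *Under the assumptions of Theorem 1, let $(Q,T)$ be simple, with $\alpha_0=\mathrm{KL}(Q\|T)<\alpha$. Fix a neighbourhood of $(Q,T)$. With probability tending to one, there is $f\in\mathcal F$ such that $(Q_n(f),T(f))$ lies in this neighbourhood, $|f|\le\max_{z\in\mathcal Z}|z|$, and*

$$q(\{f(X_i)\}\mid X_i,Y_i)>0\qquad\text{for every }i.\tag{5}$$

The proof is a random coding argument, in the form used by Havasi et al. [2019]. Storing one hash index per bucket is also a standard device in data structures [Belazzougui et al., 2009].

*Proof.* Refine the partition until the classes have small diameter in the compactified space. This does not change $Q$ or $T$. It then suffices to match the masses of the finitely many sets $s\times\{z\}$, with $s$ a class, up to $2\delta$ for an arbitrarily small $\delta$.

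Write $p_s=P(s)$, and write $q(z|s)$ and $t(z|s)$ for the kernels. Put

$$C_0=\sum_{q(z|s)>0}\Big|\log\frac{q(z|s)}{t(z|s)}\Big| .$$

Choose $\delta$ smaller than the reciprocal of the number of classes, and such that $\alpha_0+C_0\delta<\alpha$. Below, $c_1,c_2,c_3$ are positive constants independent of $n$.

*Step 1: the network.* Let $k=\lfloor\log^2n\rfloor$. Three independent hashes from Lemma 2 give a uniform, $k$-wise independent map $h$ from keys to the $M$ addresses in (4). The inputs sent to one address form a *bucket*.

Let $U$ be a common denominator of the values of $t$. Take a further independent hash $h'(\kappa,j)\in[U]$, also $k$-wise independent, for $0\le j<B$. Lemma 2 applies because a lookup writes $j$ with six base-$K$ digits.

A fixed function of the cube of $x$ and of $h'(\kappa(x),j)$ gives a candidate output $Z_j(x)$ with law $t(\cdot\mid x)$. Candidates at distinct pairs $(\kappa,j)$ are $k$-wise independent. For a table $\tau$ with values in $\{0,\dots,B-1\}$, set

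$$f_\tau(x)=Z_{\tau(h(\kappa(x)))}(x).$$

Everything except the table takes bounded depth. With $\Lambda=L-O(1)$, every $f_\tau$ is thus computed outside the exceptional set in width $w$, with three layers to spare.

*Step 2: the test law, for all tables at once.* Condition on $h$. For an address $a$, an index $j$, a class $s$ and $z\in\mathcal Z$, let

$$\Delta_{ajsz}=\sum_{\kappa:\,h(\kappa)=a}P\big(\kappa(X)=\kappa,\ (X,Y)\in s\big)\,\big(\mathbf 1\{Z_j(\kappa)=z\}-t(z|s)\big).$$

The summands are centred and pairwise independent, and each key has mass at most $n^{-4}$. Hence $\mathbb E\Delta_{ajsz}^2\le n^{-4}$, and

$$\mathbb E\sum_{a,j}|\Delta_{ajsz}|\le MBn^{-2}\to0 .$$

For every table $\tau$, the sum inside this expectation bounds $|T(f_\tau)(s\times\{z\})-p_st(z|s)|$.

*Step 3: most buckets are balanced.* Condition on a sample with distinct keys and class frequencies $p_s+o(1)$. By (4), the mean number of samples in a bucket is

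$$m=n/M=(1+o(1))\,\alpha^{-1}\log B\asymp\log n .$$

Call a bucket *balanced* if, for every $s$, it contains $mp_s\pm\delta m/2$ samples of class $s$. A balanced bucket contains at most $2m$ samples.

If $S$ is a sum of $r$-wise independent variables in $[0,1]$, with $r\ge4$ even, then

$$\Pr(|S-\mathbb ES|\ge x)\le8\big((r\,\mathbb ES+r^2)/x^2\big)^{r/2}$$

[Bellare and Rompel, 1994]. Take $x=\delta m/4$ and $r=2\lfloor\delta^2m/200\rfloor$. It follows that a given bucket is unbalanced with probability at most $n^{-c_1}$.

*Step 4: choosing the table.* Condition also on $h$, and consider a balanced bucket. An assignment of outputs to its samples is *acceptable* if, for all $s$ and $z$, the number of samples of class $s$ with output $z$ is $mp_sq(z|s)\pm\delta m$, and is zero when $q(z|s)=0$.

Independent outputs drawn from $q$ are acceptable with probability at least $1/2$, by Chebyshev's inequality. On an acceptable assignment, the product of the likelihood ratios $q/t$ is at most $e^{m(\alpha_0+C_0\delta)}$. So the assignment given by $Z_j$ is acceptable with a probability

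$$\pi\ge\tfrac12e^{-m(\alpha_0+C_0\delta)}.$$

Since $4m\le k$, these $B$ events are pairwise independent. By Chebyshev's inequality, the probability that none occurs is at most

$$\frac1{B\pi}\le2e^{-m(\alpha-\alpha_0-C_0\delta-o(1))}\le n^{-c_2}.$$

Let $\tau$ store an acceptable index in each balanced bucket that has one, and zero in all other buckets. Call those other buckets *bad*.

The second moment of a bucket's size is at most $m+m^2$. By the Cauchy–Schwarz and Markov inequalities, with probability tending to one there are $o(M)$ bad buckets, and they contain at most $n^{1-c_3}$ samples in total. Summing over the remaining buckets gives

$$|Q_n(f_\tau)(s\times\{z\})-p_sq(z|s)|\le\delta+o(1).$$

*Step 5: correction.* Use (c) to change the output at the keys of the samples in bad buckets so that (5) holds. This takes two layers of width $O(n^{(1-c_3)/2})=o(w)$ and changes both laws by $o(1)$. The last layer truncates the output.

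The construction succeeds with probability tending to one over the sample and the hashes. A suitable network therefore exists with probability tending to one over the sample. ∎

### 3.4 Proof of Theorem 1

Fix $\delta>0$. Consider the compact set of pairs $(Q,T)$, with $Q$ arbitrary and $T\in\mathcal T$, at distance at least $\delta$ from $\mathcal S(\alpha)$. By the variational formula for relative entropy, each such pair satisfies one of the open conditions

$$\Big|\int\varphi(x,y)\,dQ-\int\varphi\,dP\Big|>\eta,\qquad\int g\,dQ-\log\int e^g\,dT>\alpha+\eta,$$

for some $\eta>0$ and some continuous $\varphi$ or $g$. Finitely many of these conditions cover the compact set. By the law of large numbers and Proposition 1, with probability tending to one no network satisfies any of them. This proves one inclusion.

For the other, by Proposition 2 and compactness, it suffices to approximate each element of $\mathcal S(\alpha)$ by simple pairs of relative entropy less than $\alpha$. We do so in three steps.

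1. Round $z$ to a finite set $\mathcal Z\subset\mathbb R$. This does not increase the relative entropy.
2. Mix both kernels with the uniform law on $\mathcal Z$, with a small weight $\eta$. By convexity, the relative entropy is now at most $(1-\eta)\alpha$.
3. Replace $q$ by its conditional expectation given a fine class, and $t$ by its conditional expectation given a fine cube. Then perturb $t$ to rational values.

In the third step the kernels converge in $L^1(P)$ and stay bounded below, so their relative entropies converge. ∎

If the original pair is carried by $|z|\le A$, we can take $\mathcal Z\subset[-A,A]$. The resulting networks are then bounded by $A$.

### 3.5 Proof of Theorem 2

Let $\bar q(\cdot\mid x)$ be the law of $Z$ given $X=x$ under $Q$. The chain rule reads

$$\mathrm{KL}(Q\|T)=I_Q(Y;Z\mid X)+\mathbb E\,\mathrm{KL}\big(\bar q(\cdot\mid X)\,\|\,t(\cdot\mid X)\big).\tag{6}$$

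*The training error.* Take $Z$ nearly optimal in the definition of $D(\alpha)$. By truncation we may take it bounded. With $t=\bar q$, it defines a pair in $\mathcal S(\alpha)$, which is approximated by uniformly bounded networks. The law of large numbers controls the contribution of large labels to $\hat R_n$. Hence

$$\inf_{\mathcal F}\hat R_n\le D(\alpha)+o_P(1).\tag{7}$$

Every subsequence has a further subsequence on which (7) and the convergence in Theorem 1 hold almost surely. We work on such a subsequence, with an arbitrary choice of $f_n\in\mathcal M_n$. By compactness, it is enough to identify the limit points $(Q,T)$ of $(Q_n(f_n),T(f_n))$.

Each limit point lies in $\mathcal S(\alpha)$. By (6), lower semicontinuity and (7), along the corresponding subsequence,

$$D(\alpha)\le\mathbb E_Q(Y-Z)^2\le\liminf\hat R_n(f_n)\le\limsup\hat R_n(f_n)\le D(\alpha).$$

This proves the first claim and shows that $Q$ attains $D(\alpha)$.

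*Part (i).* We first show that $I_Q(Y;Z\mid X)=\alpha$.

If $D(\alpha)=0$, then $Z=Y$, so the information is $H\ge\alpha$, and equality follows from (6). Suppose instead that $D(\alpha)>0$ and that the information is less than $\alpha$. A fine finite quantisation of $Y$ has finite information and distortion below $D(\alpha)$. Mixing a small amount of it into $q$ preserves the constraint, by convexity, and lowers the distortion. This is a contradiction.

Equation (6) now forces $t=\bar q$. This is the claim about marginals.

Replacing $Z$ by $\mathbb E_Q[Y\mid X,Z]$ does not increase the information, and it strictly lowers the distortion unless the two coincide. Thus $Z=\mathbb E_Q[Y\mid X,Z]$. Orthogonality gives

$$\mathbb E_T(Z-f^*(X))^2=\mathbb E_Q(Z-f^*(X))^2=\sigma^2-D(\alpha).$$

By Jensen's inequality, $\mathbb E(Z-[Z]_A)^2\le\mathbb E(|Y|-A)_+^2$. By $(*)$,

$$\|[f_n]_A-f^*\|_\mu^2\to\mathbb E_T([Z]_A-f^*(X))^2 .$$

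The triangle inequality yields (1).

*Part (ii).* At a limit point of interpolants, $Z=Y$ under $Q$. Put $t_y(x)=t(\{y\}\mid x)$. Then

$$\mathrm{KL}(Q\|T)=\mathbb E\log(1/t_Y(X))\le\alpha .$$

Truncation at $A=\max_{y\in\mathcal Y}|y|$ can only lower the excess risk. By $(*)$, the lower limit of the excess risk is therefore at least $G(\alpha)$.

Conversely, take nearly optimal functions $t_y$. Mix them slightly with $P(y\mid x)$, whose cost is $H<\alpha$, to make the constraint strict. Place the remaining mass $1-\sum_yt_y(x)$ at $f^*(x)$, rounded to a fine finite grid containing $\mathcal Y$.

Now mix this kernel with the uniform law on the grid, with a small weight $\eta$. The cost increases by at most $-\log(1-\eta)$. Approximate the kernel on cubes as in Section 3.4. Together with $q(\cdot\mid x,y)=\delta_y$, it defines a simple pair of relative entropy less than $\alpha$, whose excess risk is at most $G(\alpha)$ plus an arbitrarily small amount. Proposition 2 gives bounded networks approximating this pair, and (5) says that they interpolate. Their excess risks are controlled by $(*)$.

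It remains to check the properties of $G$. Assign the missing mass of $(t_y)$ to an extra symbol. The constraint becomes

$$\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X)\,\|\,t(X)\big)\le\alpha-H .$$

Pinsker's inequality gives $G(\alpha)\to\sigma^2$ as $\alpha\downarrow H$. The choice $t_y=e^{H-\alpha}P(y\mid x)$ gives the upper bound in (2). For the lower bound, Jensen's inequality gives

$$\mathbb E\sum_yt_y(X)(y-f^*(X))^2\ge\mathbb E\frac{\varepsilon^2\,t_Y(X)}{P(Y\mid X)}\ge\exp(\mathbb E\log\varepsilon^2+H-\alpha)=:\lambda .$$

If $\varepsilon^2\ge\lambda>0$ almost surely, equality is attained by $t_y(x)=\lambda P(y\mid x)/(y-f^*(x))^2$, with $t_y(x)=0$ when $P(y\mid x)=0$.

*Part (iii).* Let $\mathsf h$ denote differential entropy. For any $Z$ of finite information and distortion,

$$I(Y;Z\mid X)=\mathsf h(\varepsilon)-\mathsf h(Y-Z\mid X,Z)\ge\tfrac12\log\frac{\sigma^2}{\mathbb E(Y-Z)^2}.$$

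Equality holds exactly when $Y-Z$ is a centred Gaussian variable independent of $(X,Z)$. Splitting $\varepsilon$ into two independent Gaussian parts attains it. Hence $D(\alpha)=\sigma^2e^{-2\alpha}$, and equality holds at every optimal $Q$.

Taking characteristic functions in $\varepsilon=(Z-f^*(X))+(Y-Z)$ shows that $Z-f^*(X)$ has law $\mathcal N(0,\sigma^2-D(\alpha))$. Since $t=\bar q$, it has the same law under $T$. Apply $(*)$ to its characteristic function. ∎

We also justify the two remarks made after Theorem 2. As $\alpha\downarrow0$, optimal pairs have limit points with $Q=T$, whose distortion is at least $\sigma^2$. So $D(\alpha)\to\sigma^2$, and the curve starts at zero.

For (3), we may assume that $Z=\mathbb E[Y\mid X,Z]$. The distortion is then $1-\mathbb EZ^2$, and the information is

$$\mathbb E\sum_{j\ge1}\frac{Z^{2j}}{2j(2j-1)} .$$

The series is convex and increasing in $Z^2$, so $Z=\pm r$ is optimal. The second branch follows from (2).

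### 3.6 Proof of Theorem 3

(i) Given the inputs, the attainable output vectors form a locally Lipschitz image of $\mathbb R^W$ in $\mathbb R^n$. For $W<n$ this is a Lebesgue null set, whereas the label vector has a density.

(ii) Compute $g(x)$ and carry it. Use keys with $\gamma'=\gamma+4$, and suppose that the sample has distinct keys. Store the $n$ residuals $Y_i-g(X_i)$, affinely rescaled into $[0,1)$, in distinct cells of Lemma 3(i). This takes

$$\lceil n/u^2\rceil+O(1)=(1/\beta+o(1))L$$

layers. It remains to find the right cell using $o(L)$ layers.

A table from Lemma 3(ii) with $\Lambda=\lceil L^{3/4}\rceil$ has $M\asymp n\sqrt L$ addresses. Hash the keys into these addresses, pairwise independently. The expected number of samples sharing an address is $O(n/\sqrt L)$. With probability tending to one, there are at most $nL^{-1/4}$ of them.

At an address occupied by exactly one sample, store its key and the location of its residual. At every other address, store an impossible key and any valid location. Each record has a bounded number of base-$B$ digits. A bounded number of tables, read in succession, retrieves it in $O(L^{3/4})$ layers.

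Read the indicated residual, and use a gate to add it to $g(x)$ exactly when the stored key equals $\kappa(x)$. Correct the samples that share an address by repeated use of (c). This takes $O(nL^{-1/4}/w^2)=O(L^{3/4})$ further layers. Finally, truncate at the level in the statement.

The total depth is $(1/\beta+o(1))L<L$. The network interpolates the sample. It differs from $g$ only at the sample's keys and on the exceptional set, which together have measure at most $(n+1)n^{-\gamma-4}$. ∎

## 4 Perspectives

Three questions remain open. For continuous noise, we have not determined the risk of the minimisers between the scales of Theorems 2 and 3, where $V/n\to\infty$ but $W\le n$. When the depth is a power of the width, Lemmas 1 and 3 no longer have the same leading constant. Finally, our constructions use large and finely tuned weights, and we do not know which part of $\mathcal S(\alpha)$ gradient methods can reach.
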